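# INFLUENCE AND ISOLATION OF TOKENS IN GROUP-LIMITED ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mixture-of-experts router that balances every batch must let the route of a token depend on the rest of the batch. We ask how many other tokens one token can force onto new routes. In group-limited routing, a token takes $K=Mq$ experts from at most $M$ of $N$ groups of $L$ experts. We consider every router, deterministic or randomised, that keeps each group within an allowance $A$ of its fair share and reaches the value of the balanced linear programme. If $M=1$, $M=N$, $q=1$ or $q=L$, a token need never move more than $K(N-1)$ others. At every other shape, the least possible worst-case number on large batches is $d^{\Theta(N)}$, where $d=\min\{L,K-M+1\}$. The four exceptions are precisely the shapes at which the selection rule of DeepSeek-V3-style models is score-optimal. At the shape of DeepSeek-V3, the large-batch number is at least $97{,}655$, against at most $56$ without the group limit. We then give a router, DITHER, that draws its load targets at random and gives up no score. Changing a token changes the joint law of all its other routes by $O(K\log N/A)$ in total variation, at any batch size. For wide groups this is optimal up to the logarithm. Over an exponentially long range of batch sizes $B$, the least number of rerouted tokens is then $KB/A$, up to the same logarithm.

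## 1 INTRODUCTION

Large mixture-of-experts (MoE) models keep groups of experts on different devices and let each token visit only a few groups (DeepSeek-AI, 2024). Anonymous (2027) showed that such a layer can be balanced on every batch. Their router, HYPERSPACE, solves a linear programme (LP) and rounds it. Each group ends within $2K-2$ assignments of its fair share, and the total score is at least the LP value $U$. They also proved that routing tokens separately cannot achieve this, and their ethics statement warns that one request may affect the experts of another. They did not ask how large that effect has to be.

The effect matters because a batch mixes users. Dependence within a batch has been used to alter another user's output (Hayes et al., 2024) and to recover another user's prompt (Yona et al., 2024). Here one might expect it to be small. A token makes only $K$ assignments, the LP splits at most $N-1$ tokens, and the allowance could absorb a whole token.

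This expectation fails because the group limit can amplify a disturbance. Let a token take eight experts from four groups, and suppose that it insists on three experts in three different groups, one of which is X. It may be indifferent between two ways to finish: five experts in group Y, or four experts in group Z and a second expert in X. To relieve X of *one* assignment, it must put *five* on Y. Five similar tokens then relieve Y and put 25 on the next group. An allowance can absorb the first few disturbances, but it cannot absorb a long sequence of them.

Our contributions are the following. (i) We determine the shapes at which amplification is unavoidable, and its rate in $N$ (Theorem 4.1). (ii) We introduce DITHER, which makes the other routes almost independent of any one token while keeping the score at least $U$ (Theorem 4.2). (iii) We prove that its trade-off between allowance and isolation is optimal up to a factor $O(\log N)$ (Theorem 4.3).

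## 2 Setting and Related Work

### 2.1 Group-Limited Routing

We follow the notation of Anonymous (2027). There are $N\ge2$ groups of $L$ experts, indexed $0,\dots,N-1$, with unit vectors $e_g$. A *legal route* consists of $K=Mq$ experts from at most $M\le N$ groups, where $q\in\{1,\dots,L\}$. A batch $a$ gives each of $B$ tokens a real score for each expert. A routing gives each token a legal route, and its score is the sum of the chosen scores. The load $Q_g$ counts the assignments to group $g$. Throughout, $N$ divides $B$, and the fair share is $\tau=BK/N$.

**Patterns and the LP.** The pattern of a route lists its number of experts in each group. The legal patterns and their values for token $t$ are

$$\mathcal O=\{o\in\{0,\dots,L\}^N:\mathbf 1^\top o=K,\ |\operatorname{supp}o|\le M\},\qquad v_t(o)=\sum_g S_{tg}(o_g).$$

Here $S_{tg}(j)$ is the sum of the token's $j$ highest scores in group $g$, and it is concave in $j$. For target intervals $J=([\ell_g,h_g])_g$, the LP is

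$$\max_{w\ge0}\ \sum_{t,o}w_{to}v_t(o)\quad\text{s.t.}\quad \sum_o w_{to}=1\ \ \forall t,\qquad \ell_g\le\sum_t x_{tg}\le h_g\ \ \forall g, \tag{1}$$

where $x_t=\sum_o w_{to}\,o$ is the *mean pattern* of $t$. Its value for $\ell_g=h_g=\tau$ is $U$. A token is *split* if it puts positive weight on several patterns.

*Min-deviation rounding* selects one pattern of positive weight for each token. Among selections worth at least as much as $w$, it minimises the largest distance of a load from its interval. We use the following result, which builds on Király et al. (2012).

**Fact 2.1** (Anonymous, 2027, Theorem 4.3). *If the intervals have integer ends and contain $\tau$, a basic optimum of (1) splits at most $N-1$ tokens, and its min-deviation rounding is within $2K-2$ of every interval.*

HYPERSPACE applies this rounding with $\ell_g=h_g=\tau$. It ends with a placement step that neither lowers the score nor moves a load further from $\tau$.

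**Shapes.** We call a shape *exact* if $M=1$, $M=N$, $q=1$ or $q=L$. By Theorem 4.1(a) of Anonymous (2027), these are the shapes at which the released DeepSeek-V3 rule always finds a best route. At an *inexact* shape, put

$$d=\min\{L,\ K-M+1\}\ge3.$$

An inexact shape is *wide* if $L>K-M$, and then $d=K-M+1>K/2$. The *deployed shape* $(N,L,M,K)=(8,32,4,8)$ is wide, with $d=5$.

**Influence and leakage.** A router maps each batch to a possibly random routing. It has *allowance* $A$, an integer, if on every batch it surely scores at least $U$ and satisfies $|Q_g-\tau|\le A$ for all $g$.

Consider two batches that differ only in the scores of one token $i$, and compare the laws of the routes of all tokens other than $i$.

- The *influence* of the router is the supremum, over such pairs, of the expected number of differing routes under the best coupling. For a deterministic router, it is the largest number of rerouted tokens.
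- The *leakage* is the supremum of the total variation distance.

Let $I(B,A)$ and $\Lambda(B,A)$ be the infima of these quantities over routers with allowance $A$. A maximal coupling gives $I(B,A)\le B\,\Lambda(B,A)$.

### 2.2 Related Work

Earlier work falls into four families.

(i) **Attacks on batched routing.** Hayes et al. (2024) and Yona et al. (2024) exploit routers that drop overflow. The former suggest slack and randomisation as defences, without a guarantee.

(ii) **Sensitivity.** Our influence is a worst-case form of the earth mover's sensitivity of Varma & Yoshida (2023), for which Fleming & Yoshida (2024) prove lower bounds on other problems. Cook et al. (1986) bound the movement of LP optima by subdeterminants. Their approach gives exponential upper bounds here, but it does not say whether a router with an allowance can do better.

(iii) **Migration and recourse.** Sanders et al. (2009) obtain schedules with exponential migration from such sensitivity bounds, and arXiv:2612.11324 proves an exponential lower bound for deterministic scheduling on identical machines. Gains that multiply along a path are familiar from generalised flows and unrelated machines; Krishnaswamy et al. (2022) study recourse there. Our tokens all have the same size and concave scores, and their gains come from the group limit alone.

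(iv) **Joint privacy.** Leakage $\delta$ means $(0,\delta)$-joint differential privacy (Kearns et al., 2014). Hsu et al. (2016) and Huang & Zhu (2018) obtain the stronger $(\varepsilon,\delta)$ notion with small $\delta$ from noisy prices, at an additive loss in the objective. DITHER has no such loss, and its load bound holds surely.

## 3 The DITHER Router

**Ties.** Ties must be broken consistently across batches. The *canonical optimum* of (1) maximises the objective, then the coordinates of $x_1,\dots,x_B$ in order, and then the weights $w_{to}$ in a fixed order. These successive linear maximisations end at a vertex, so the canonical optimum is basic. Rounding breaks ties lexicographically by the patterns of the split tokens. Ties between experts go to the lower index.

**Procedure.** The only parameter is an integer $m\ge1$.

> **Algorithm 1** DITHER with width $m$; put $\lambda=\ln(N+1)/m$.
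>
> 1. For every group, draw $\xi_g,\xi'_g\in\{0,\dots,2m-1\}$ independently, with $\Pr[j]\propto e^{\lambda\min\{j,\,2m-1-j\}}$.
> 2. Compute the canonical optimum of (1) for the intervals $[\tau-\xi'_g,\ \tau+\xi_g]$.
> 3. Apply min-deviation rounding.
> 4. Give a token with pattern $o$ its $o_g$ best experts in each group $g$.

The deterministic *canonical router* runs the same steps with $\xi=\xi'=0$.

**Design choices.** The noise only widens the intervals, so it cannot lower the LP value. There is no joint placement step, so a route depends only on the token's own scores and pattern. The draws must be fresh for each batch and hidden from the users.

**Complexity.** Apart from breaking ties, the work is that of HYPERSPACE without placement.

## 4 THEORY

The proofs are in Appendix A. We begin with the shapes at which a token can have a large effect.

**Theorem 4.1 (Influence is linear or exponential in the number of groups).**

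*(a) At an exact shape, a deterministic router with allowance $0$ has influence at most $K(N-1)$.*

*(b) At an inexact shape, routers with allowance $o(B)$ have influence at least*

$$d+d^2+\dots+d^{N-1}-o(1)\qquad\text{as }B\to\infty.$$

*This remains true if they only have to score $U-o(B)$ on batches with scores in $[0,1]$. At the deployed shape, the sum is $97{,}655$.*

*(c) At an inexact shape and for every $B$, the canonical router has allowance $2K-2$ and influence at most $(KN)^2\beta^{N-2}$, where*

$$\beta=\min\Big\{K,\ \ 2d^2,\ \ \big((K-M)^{2/3}+(2M)^{1/3}\big)^{3/2}\Big\}.$$

Since $K\le Nd$, parts (b) and (c) give $I(B,A)=d^{\Theta(N)}$ for every fixed $A\ge2K-2$ and all large $B$, with absolute constants in the exponent. At wide shapes,

$$d\le\beta\le d\,\big(1+(4/K)^{1/3}\big)^{3/2},$$

so the base of the exponential is $(1+o(1))(K-M)$ as $K$ grows. Part (c) follows the subdeterminant method of Cook et al. (1986). The sharp base comes from extending the inequality of Schinzel (1978) to columns with a small Euclidean perturbation (Lemma A.6).

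We next ask what a larger allowance can buy at a given batch size.

**Theorem 4.2 (Random targets isolate every token).** *At every shape and batch size, DITHER has allowance $2m+2K-3$ and leakage at most $3K\ln(N+1)/m$. Hence, for every $A\ge2K-2$,*

$$\Lambda(B,A)\le\frac{8K\ln(N+1)}{A},\qquad I(B,A)\le\frac{8KB\ln(N+1)}{A}.$$

For a request of $r$ tokens, the triangle inequality multiplies the bounds by $r$.

Muñoz Medina et al. (2021) use truncated Laplace noise on right-hand sides when those sides are the private data, and Cohen et al. (2023) hide an element of a sorted list by cutting a slice of random length. Here the private data are in the objective, and the capacity that a token uses itself depends on the noise. The proof shows that inserting a token acts on the targets as a *one-to-one* shift (Lemma A.2). The shift is small, however badly the LP is conditioned.

**Theorem 4.3 (The trade-off is tight up to a logarithm).** *At a wide shape, let $A\ge2K-2$ and $B\ge32N^2A$. Then*

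$$\Lambda(B,A)\ge\frac{K}{6A},\qquad I(B,A)\ge\min\Big\{\frac{KB}{1024A},\ \frac N8\,d^{\lfloor N/2\rfloor}\Big\}.$$

*At the other inexact shapes, the second bound holds with $B/(256A)$ as its first term.*

Until $B/A$ is exponential in $N$, the product of the allowance and the least influence is therefore between $\Omega(KB)$ and $O(KB\log N)$ at wide shapes. In that range, an allowance of order $K$ lets one token reroute a constant fraction of the batch, whatever the router. The effect is already visible at the largest batch size tested by Anonymous (2027).

**Proposition 4.4 (The deployed shape).** *Let $B=16{,}384$ at the deployed shape. (a) There are two batches that differ in one token on which HYPERSPACE routes $4{,}530$ other tokens differently. (b) Every router with allowance $14$ has influence greater than $284$.*

## 5 Conclusion

The shapes at which the released rule can miss a best route are also the shapes at which balancing amplifies the effect of one token exponentially. Random targets limit this effect without lowering the score, and at wide shapes no router improves on them by more than a factor $O(\log N)$ in the range of Theorem 4.3. Our bounds concern worst-case scores in one layer, and we have not measured the effect on real traffic. We do not know whether the logarithm is necessary.

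## A THEORY: SETTING AND PROOFS

### A.1 Canonical Optima and Prices

We also apply (1) to the batch without token $i$, keeping the indices of the other tokens. We write $J+y$ for the intervals $[\ell_g+y_g,h_g+y_g]$. The definition of the canonical optimum gives the *restriction property*: if $w$ is canonical at $J$, then its weights on the tokens other than $i$ are canonical for those tokens at $J-x_i$.

**Lemma A.1 (Ties as scores).** *Add $\varepsilon^{tN+g}$ to every score of token $t$ in group $g$. For all sufficiently small $\varepsilon>0$, simultaneously for all feasible $J$, the canonical optimum is optimal for the perturbed LP, and every optimum of the perturbed LP has the canonical mean patterns.*

*Proof.* The perturbation adds $\sum_{t,g}\varepsilon^{tN+g}x_{tg}$ to the objective. The feasible polytopes share one constraint matrix, so their edges have finitely many directions. For small $\varepsilon$, the perturbed objective changes along each of these directions with the lexicographic sign of the change in (objective, $x$). No edge at the canonical vertex therefore improves it. The edges that leave it unchanged also leave $x$ unchanged, and they span the optimal face. □

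In Lemma A.2 and in the proof of Theorem 4.1(c), we fix one such $\varepsilon$ for all the token sets involved, and $v_t$ denotes the perturbed value. A pattern is *best at the prices* $\mu\in\mathbb R^N$ if it maximises $v_t(o)-\mu^\top o$. Let $P_t(\mu)$ be the convex hull of these patterns.

By LP duality, a feasible $w$ is optimal if and only if some $\mu$ satisfies two conditions:

- every token uses only patterns that are best at $\mu$;
- the load of $g$ is $h_g$ if $\mu_g>0$, and $\ell_g$ if $\mu_g<0$.

The same $\mu$ then serves for every optimum. It can be taken from a finite set that does not depend on $J$, because the dual polyhedron does not depend on $J$.

**Lemma A.2 (Inserting a token shifts the targets).** *Fix a batch and a token $i$. For each $J$ that is feasible for the other tokens, there is a pattern $o(J)$ such that the canonical optimum of the full batch at $J+o(J)$ gives token $i$ weight $1$ on $o(J)$, and gives the other tokens their canonical optimum at $J$. The map $J\mapsto J+o(J)$ is injective.*

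*Proof.* Let $w$ be canonical for the other tokens at $J$, with prices $\mu$. Let $o=o(J)$ be a vertex of $P_i(\mu)$. Extend $w$ by weight $1$ on $o$. The loads and the intervals both move by $o$, so this extension meets the optimality conditions at $J+o$.

By Lemma A.1, the canonical optimum at $J+o$ has $x_i=o$ and uses only patterns that are best at $\mu$. As $o$ is a vertex of $P_i(\mu)$, its weight is $1$. The restriction property identifies the remaining weights with $w$.

Finally, the intervals $J+o(J)$ determine their canonical optimum. They therefore determine $o(J)$, and hence $J$. □

### A.2 A Chain of Amplifiers

Fix an inexact shape, and read group indices modulo $N$. A token is *rigid* if it scores $1$ on the experts of one legal route and $0$ elsewhere. That route is its only best route.

Call an integer $c$ a *gain* if $c=1$, or if $2\le c\le d$ and $K-c<(M-1)L$. The number $d$ is always a gain, since both $K-L$ and $M-1$ are less than $(M-1)L$. At a wide shape every $c\in\{1,\dots,d\}$ is a gain, since $K-2\le L+M-3<(M-1)L$.

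**Lemma A.3 (Switches).** *Let $c$ be a gain and $1\le j\le N-1$, with $c=1$ if $j=N-1$. Some scores in $[0,1]$ have exactly two best routes, called off and on. The on pattern minus the off pattern is*

$$c\,e_{j+1}-e_j-(c-1)e_0.$$

*Proof.* We give scores in $[0,2K]$, to be divided by $2K$. Unspecified scores are $0$.

*Case $c=1$.* Choose $M$ groups that include $j$ and $j+1$. Give score $2K$ to $K-1$ of their experts, at most $q$ per group. Since $q<L$, we can give score $1$ to one further expert in each of $j$ and $j+1$. The two best sets of $K$ experts are both legal.

*Case $c\ge2$.* Choose $M-1\le N-2$ groups that include $j$ and exclude $j+1$ and $0$. Give score $2K$ to $K-c$ *mandatory* experts in these groups, with at least one in each group and at most $L-1$ in $j$. This is possible because $M-1\le K-c<(M-1)L$. In addition, give

- score $1$ to $c$ experts of group $j+1$;
- score $(c-\frac12)/(c-1)\le\frac32$ to $c-1$ experts of group $0$;
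- score $\frac12$ to one further expert of group $j$.

A route that contains all mandatory experts has $c$ experts left to choose and may open one more group. If it opens $j+1$, its unique best completion takes the $c$ ones. If it opens $0$, its unique best completion takes the $c-1$ positive scores there and the score $\frac12$. Both completions are worth $c$, and any other choice of group yields at most $\frac12$.

A route that omits a mandatory expert scores at most $2K(K-c-1)+\frac32(c+1)$, which is less than $2K(K-c)+c$. □

**Lemma A.4 (Chain bound).** *Let $1\le n\le N-1$. Let $c_0=d,c_1,\dots,c_{N-1}$ be gains with $c_j=1$ for $j\ge n$. Put $D_j=c_0\cdots c_{j-1}$, with $D_0=1$, and let $k\ge1$ be an integer with $Nk(D_0+\dots+D_n)\le B$. Every router with allowance $A$ has influence at least*

$$\sum_{j=1}^{N-1}D_j\Big(1-\frac{2A}{k}\sum_{p=1}^{j}\frac1{D_p}\Big). \tag{2}$$

*Proof. Step 1: the batches.* Take $k$ rigid *source* tokens. A source is off if its pattern is $y+de_0$ and on if it is $y+de_1$, where $y$ places $K-d$ experts in $M-1$ groups other than $0$ and $1$. Turning a source on changes its scores.

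For $1\le j\le N-1$, *link* $j$ consists of $kD_j$ copies of the switch of Lemma A.3 with gain $c_j$. Choose the switches of links $n,\dots,N-1$ to be cyclic shifts of one another.

An *orbit* is a set of $N$ tokens whose off patterns, or rigid patterns, are the $N$ cyclic shifts of one pattern. It puts $K$ assignments on every group. Complete each source, and each token of links $1,\dots,n-1$, to an orbit by adding rigid tokens. The remaining links can be completed to $kD_n$ orbits together. This uses $Nk(D_0+\dots+D_n)$ tokens, and we pad to $B$ with rigid orbits. When everything is off, every load is $\tau$.

For $0\le s\le k$, let $a^s$ be the batch in which the first $s$ sources are on.

*Step 2: the forced counts.* Consider a routing of $a^s$ in which every token has a best route. Let $X_j$ count the tokens of link $j$ that are on, and put $X_0=s$. Then

$$Q_j-\tau=c_{j-1}X_{j-1}-X_j\qquad(1\le j\le N-1). \tag{3}$$

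The choice $X_j=sD_j$ balances these groups, and therefore group $0$ as well. Hence $U$ is the sum of the tokens' best scores, and every routing with score at least $U$ gives each token a best route. Dividing (3) by $D_j$ and summing along the chain gives, under allowance $A$,

$$\Big|\frac{X_j}{D_j}-s\Big|\le A\sum_{p=1}^j\frac1{D_p}. \tag{4}$$

*Step 3: one source suffices.* Put $X=X_1+\dots+X_{N-1}$. By (4), the expectation of $X$ grows from $a^0$ to $a^k$ by at least $k$ times (2). It therefore grows by at least (2) from some $a^{s-1}$ to $a^s$. These two batches differ in one source. Under any coupling, the number of other tokens with different routes is at least the change in $X$. □

*Approximate scores.* In these batches, a route that is not best loses at least some $\gamma>0$ that depends only on the shape. A routing with score at least $U-\sigma$ has at most $\sigma/\gamma$ such routes. Count these tokens as off if they belong to a link. Then (3) holds up to an error of $K\sigma/\gamma$, and the lemma holds with $A+K\sigma/\gamma$ in place of $A$.

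### A.3 Irreducible Moves and Determinants

Write $\|u\|_*=\max\{\|u^+\|_1,\|u^-\|_1\}$. A pair of distinct patterns $o,o'\in\mathcal O$ is *reducible* if some integer vector $y\notin\{0,o'-o\}$ lies coordinatewise between $0$ and $o'-o$ and satisfies $o+y,\ o'-y\in\mathcal O$. This condition is symmetric in $o$ and $o'$. By concavity of the $S_{tg}$, such a $y$ satisfies

$$v_t(o+y)+v_t(o'-y)\ge v_t(o)+v_t(o'). \tag{5}$$

**Lemma A.5 (Irreducible moves).** *At an inexact shape, let $o,o'$ be irreducible and $u=o'-o$. Then $\|u\|_*\le\min\{K,2d^2\}$. Moreover, $u=\bar u+\nu$ with $\|\bar u\|_*\le K-M$ and $\|\nu\|_2\le\sqrt{2M}$.*

*Proof.* The bound $K$ is immediate, and all claims are clear if $u$ has the form $e_g-e_h$. Assume that it does not.

*Step 1: both patterns use $M$ groups.* Suppose that $o$ uses fewer. Whenever $u_g>0>u_h$, the pattern $o+e_g-e_h$ is legal, so $o'-e_g+e_h$ is not. Hence $o'$ uses $M$ groups, and $o'_h=0$ whenever $u_h<0$.

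Let $\Gamma$ be the set of groups used only by $o$, and $\Gamma'$ the set used only by $o'$. Then $|\Gamma'|>|\Gamma|\ge1$, and

$$\sum_{h\in\Gamma}o_h=\|u^-\|_1=\|u^+\|_1\ge\sum_{g\in\Gamma'}o'_g.$$

So $o_h>o'_g$ for some $h\in\Gamma$ and $g\in\Gamma'$. The vector $y=o'_g(e_g-e_h)$ then reduces the pair, a contradiction.

*Step 2: the decomposition.* Let $\nu$ be the indicator of $\operatorname{supp}o'$ minus that of $\operatorname{supp}o$. Then $\|\nu\|_2\le\sqrt{2M}$, and $u-\nu$ is a difference of two nonnegative vectors, each with sum $K-M$.

*Step 3: the bound $2d^2$.* We use the partial-sum argument for primitive partition identities (Diaconis et al., 1996). By Step 1, all entries of $o$ and $o'$ are at most $d$, and $|\Gamma|=|\Gamma'|$. Pair $\Gamma$ with $\Gamma'$. Cut $u$ into one piece $o'_ge_g-o_he_h$ for each pair, and $|u_g|$ pieces $\operatorname{sign}(u_g)e_g$ for each group used by both patterns.

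The *weight* of a piece is its coordinate sum. The weights lie in $[1-d,d-1]$ and add up to $0$. A proper nonempty set of pieces of total weight $0$ would reduce the pair.

Order the pieces by taking a negative weight when the running sum is positive, and a nonnegative weight otherwise. The running sums after each piece lie in $[1-d,d-1]$ and are distinct. There are thus at most $2d-1$ pieces, and each has positive part at most $d$. □

**Lemma A.6 (Determinants with perturbed columns).** *Let an $s\times s$ matrix have one column $b$ with $\|b\|_*\le K$. Let each other column be $\bar u+\nu$, with $\|\bar u\|_*\le R$ and $\|\nu\|_2\le r$. Then*

$$|\det|\le K\sqrt s\,\big(R^{2/3}+r^{2/3}\big)^{3(s-1)/2}.$$

*Proof.* A vector $u$ is a nonnegative combination of vectors $e_g-e_h$ and $\pm e_g$ with total coefficient $\|u\|_*$. Matrices with such columns are totally unimodular. By multilinearity, any determinant is at most the product of the norms $\|\cdot\|_*$ of its columns in absolute value. This is the inequality of Schinzel (1978).

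Expand our determinant multilinearly, and consider a term with $k$ columns of type $\nu$. The other $s-k$ columns have $\binom sk$ maximal minors, each at most $KR^{s-1-k}$ in absolute value. By the Cauchy–Binet formula, they span a volume of at most $\binom sk^{1/2}KR^{s-1-k}$. Each column $\nu$ multiplies the volume by at most $r$. Since $\binom sk\le s\binom{s-1}k$,

$$|\det|\le K\sqrt s\sum_{k=0}^{s-1}\Big[\binom{s-1}{k}r^{2k/3}R^{2(s-1-k)/3}\Big]^{3/2}.$$

Now use $\sum_k\alpha_k^{3/2}\le(\sum_k\alpha_k)^{3/2}$ and the binomial theorem. □

### A.4 Proof of Theorem 4.1

*Proof of (a).* At an exact shape,

$$\mathcal O=\{cy:\ y\in\{0,\dots,L'\}^N,\ \mathbf 1^\top y=K'\}.$$

Here $(c,L',K')$ is $(K,1,1)$ if $M=1$, is $(L,1,M)$ if $q=L$, and is $(1,L,K)$ otherwise. Exact balance is thus a transportation problem with concave profits, in which each token sends $K'$ units and each group receives $BK'/N$. Its piecewise linear relaxation has an integral optimum, and by Jensen's inequality its value is at least $U$. Let the router return the lexicographically largest integral optimum, with the best experts for each pattern.

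Let $y,y'$ be the optima of two batches that differ in token $i$. On the other tokens, $y'-y$ is an integral flow in the bipartite graph of tokens and groups. It is conserved at every token, and its total excess at the groups is at most $K'$. Decompose it, without cancellation, into simple cycles and at most $K'$ simple unit paths between groups.

Suppose that a cycle $C$ occurs. Then $y+C$ and $y'-C$ are feasible. By concavity, their scores add up to at least those of $y$ and $y'$, so both are optimal. One of them is lexicographically larger than the solution it replaces, a contradiction.

Only paths remain, and each contains at most $N-1$ tokens. □

*Proof of (b).* Apply Lemma A.4 with $n=N-1$ and $c_0=\dots=c_{N-2}=d$, so that $D_j=d^j$. The largest admissible $k$ grows linearly in $B$. If $A=o(B)$, then (2) tends to $d+\dots+d^{N-1}$. The remark on approximate scores covers a loss of $o(B)$. □

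*Proof of (c).* The allowance follows from Fact 2.1. Let two batches differ in token $i$, with canonical mean patterns $x$ and $x'$. Put $b=x_i-x'_i$, so that $\|b\|_*\le K$.

*Step 1: a path of optima.* For $\theta\in[0,1]$, require the other tokens to produce exactly the loads $\tau\mathbf 1-x_i+\theta b$. This is feasible by convexity. Let $x_t(\theta)$ be their canonical mean patterns. By the restriction property, $x_t(0)=x_t$ and $x_t(1)=x'_t$.

For a fixed $\mu$, consider the points $(\theta,(y_t)_{t\ne i})$ with $y_t\in P_t(\mu)$ that meet these loads. They form a polytope, and by Lemma A.1 it has at most one point for each $\theta$. It is therefore empty, a point or a segment. Finitely many $\mu$ cover $[0,1]$, so $x(\theta)$ is continuous and piecewise affine, with one price vector on each piece.

*Step 2: a basis of irreducible moves.* In the interior of a piece, $x_t(\theta)$ stays in the relative interior of one face $F_t$ of $P_t(\mu)$. Let $V_t$ be the direction space of $F_t$. The sum of the $V_t$ is direct. Otherwise we could move the mean patterns inside their faces without changing any load, contrary to Lemma A.1.

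Choose a basis of $V_t$ that consists of differences $o'-o$ of best patterns in $F_t$, with the least total $\ell_1$ norm. Each such pair is irreducible. Indeed, if $y$ reduced it, then $o+y$ and $o'-y$ would be best at $\mu$ by (5). They would lie in $F_t$, because their midpoint does. One of the shorter differences $y$ and $o'-o-y$ could then replace $o'-o$ in the basis.

*Step 3: the speed.* Together, these bases form linearly independent integer vectors $u_1,\dots,u_s$ with coordinate sum $0$, so $s\le N-1$. We have $\dot x_t\in V_t$ and $\sum_t\dot x_t=b$. Expanding each $\dot x_t$ in its basis gives $b=\sum_j\alpha_ju_j$.

Choose $s$ rows on which the $u_j$ are independent. Their determinant is a nonzero integer, and deleting rows increases neither $\|\cdot\|_*$ nor $\|\cdot\|_2$. By Lemma A.5, Lemma A.6 applies with $(R,r)$ equal to $(K,0)$, $(2d^2,0)$ or $(K-M,\sqrt{2M})$. Cramer's rule then gives $|\alpha_j|\le K\sqrt N\beta^{N-2}$. Since $\|u_j\|_1\le2K$, integrating over $\theta$ yields

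$$\sum_{t\ne i}\|x_t-x'_t\|_1\le2K^2N^{3/2}\beta^{N-2}.$$

*Step 4: rounding.* At most $2(N-1)$ tokens are split in one of the two optima. Any other rerouted token contributes at least $2$ to the last sum. As $N\ge3$ and $K\ge4$, the influence is at most

$$K^2N^{3/2}\beta^{N-2}+2N\le(KN)^2\beta^{N-2}.\qquad\square$$

### A.5 Proof of Theorem 4.2

*Step 1: score and loads.* The random intervals contain $\tau$, so their LP value is at least $U$. Rounding does not lower it. By Fact 2.1, every load is within $(2m-1)+(2K-2)$ of $\tau$.

*Step 2: good targets.* The leakage bound is trivial if $m<K$, so let $m\ge K$ and put $\kappa=\lambda K$. Let $\rho$ be the law of the intervals. Call $J$ *good* if $\xi_g\le2m-1-K$ and $\xi'_g\ge K$ for every $g$. Each of these $2N$ conditions fails with probability

$$\frac{\sum_{j<K}e^{\lambda j}}{2\sum_{j<m}e^{\lambda j}}=\frac{e^\kappa-1}{2N}.$$

The good targets thus have probability at least $2-e^\kappa$.

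For a good $J$ and any $o\in\mathcal O$, the intervals $J+o$ correspond to the draws $\xi+o$ and $\xi'-o$. These are in range and at $\ell_1$ distance $2K$ from the original draws. Hence

$$\rho(J+o)\ge e^{-2\kappa}\rho(J). \tag{6}$$

*Step 3: a law that ignores token $i$.* Every interval of a good $J$ contains $\tau-K/N$. So $J$ is feasible for the tokens other than $i$: let each of them mix the cyclic shifts of a pattern equally. Let $Z(J)$ be the routes that steps 2–4 of Algorithm 1 give these tokens at $J$, when token $i$ is absent.

Apply Lemma A.2. At $J+o(J)$, token $i$ is not split, and the other tokens have the same weights as at $J$. For each selection of their patterns, adding token $i$ raises the selection's value and the LP value equally. It also shifts the loads and the intervals equally. Rounding therefore makes the same selection, and the other tokens receive exactly $Z(J)$.

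Because $J\mapsto J+o(J)$ is injective, (6) shows that every set $S$ of routings of the other tokens has probability at least

$$\sum_{J\text{ good},\ Z(J)\in S}\rho\big(J+o(J)\big)\ \ge\ e^{-2\kappa}\sum_{J\text{ good},\ Z(J)\in S}\rho(J).$$

The right side is a measure in $S$ that does not depend on the scores of token $i$. Its mass is at least $2e^{-2\kappa}-e^{-\kappa}$. This is at least $1-3\kappa$, because it equals $1$ at $\kappa=0$ and has derivative at least $-3$. The laws for any two score vectors of token $i$ both dominate this measure, so their total variation distance is at most $3\kappa=3K\ln(N+1)/m$.

*Step 4: a given allowance.* If $A\le8K\ln(N+1)$, the claimed bounds are trivial, and the canonical router meets them. Otherwise $A\ge8K$, and we take $m=\lfloor(A-2K+3)/2\rfloor\ge3A/8$. □

### A.6 Proof of Theorem 4.3

*Leakage.* Use the batches of Lemma A.4 with $n=1$ and $k=\lfloor2A/d\rfloor+1$. Since $A\ge d$, we have $k\le3A/d$ and $Nk(1+d)\le4NA\le B$.

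By (3), $X_1\le A$ on $a^0$, whereas $X_1\ge kd-A>A$ on $a^k$. The two laws of $X_1$ have disjoint supports. One of the $k$ steps between them therefore has total variation distance at least $1/k\ge d/(3A)\ge K/(6A)$.

*Influence.* Put

$$T=\min\Big\{d^{\lfloor N/2\rfloor},\ \frac{dB}{64NA}\Big\}\ge d,$$

and choose $r\ge1$ with $d^r\le T<d^{r+1}$. Take $c_0=\dots=c_{r-1}=d$ and $c_r=\lfloor T/d^r\rfloor$, and let all later gains be $1$. Let $n$ be the first index with gain $1$, and put $D=D_n$. Then $n\le\lfloor N/2\rfloor$ and $T/2\le D\le T$. The gains before $n$ are at least $2$, so

$$D_0+\dots+D_n\le2D,\qquad\sum_{p=1}^{N-1}\frac1{D_p}\le\frac2d+\frac ND.$$

Since $B/(2ND)\ge32A/d\ge1$, the choice $k=\lfloor B/(2ND)\rfloor$ is admissible, and $k\ge B/(4ND)$. Therefore

$$\frac{2A}k\sum_{p=1}^{N-1}\frac1{D_p}\le\frac{16AND}{dB}+\frac{8AN^2}B\le\frac14+\frac14.$$

All terms of (2) are nonnegative, and its last $N-n\ge N/2$ terms are each at least $D/2$. The influence is at least $ND/4\ge NT/8$, and $d>K/2$ gives the stated bound.

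At a shape that is not wide, take $c_r=1$ instead. Then $D\ge\min\{d^{\lfloor N/2\rfloor},B/(64NA)\}$, and the same calculation gives influence at least $ND/4$. □

### A.7 Proof of Proposition 4.4

*Proof of (a).* Take $k=1$, $n=5$ and $(c_0,\dots,c_4)=(5,5,5,5,2)$ in Lemma A.4. This needs $8\cdot2{,}031=16{,}248$ tokens.

An optimum of the LP uses only best patterns, so its fractional counts satisfy (3) with left side $0$. All links are therefore off on $a^0$ and on on $a^1$, and no token is split. Placement keeps the loads at $\tau$ and the score at $U$, so (4) with $A=0$ applies to the output of HYPERSPACE. The number of rerouted tokens is $5+25+125+625+3\cdot1{,}250=4{,}530$. □

*Proof of (b).* Take $k=13$, $n=3$ and $c_0=c_1=c_2=5$. This needs $8\cdot13\cdot156=16{,}224$ tokens. The bound (2) equals $655-\frac{28}{13}\cdot172>284$. □
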